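# EXACT STEPSIZE CONDITIONS FOR A MEMORY EFFICIENT INCREMENTAL GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yun's incremental gradient method minimizes a sum of $m$ smooth functions and a convex regularizer with $O(n)$ storage. Yun obtained one stationary cluster point under a hypothesis on the lengths of the steps. He asked whether diminishing or constant stepsizes can be used, and whether all cluster points are stationary. We answer both questions for a fixed scaling matrix. For regular diminishing stepsizes $\alpha_k$, a stationary cluster point is guaranteed exactly when $\sum\alpha_k$ and $\sum 1/(k^2\alpha_k)$ both diverge. Stationarity of all cluster points is guaranteed exactly when $\sum\alpha_k=\infty$ and $\alpha_k=O(1/k)$. For convex problems, $\sum\alpha_k=\infty$ suffices, and constant stepsizes are allowed up to a threshold whose constant is optimal.

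## 1. Introduction

The subject of this paper is the problem

$$\min_{x\in\mathbb R^n}F_\lambda(x):=f(x)+\lambda P(x),\qquad f:=\sum_{i=1}^m f_i. \tag{1}$$

Here $\lambda>0$, the regularizer $P$ is proper, convex and lower semicontinuous, and each $f_i$ is continuously differentiable on an open set containing $\operatorname{dom}P$. Sparse regression and classification are typical instances.

When $m$ is large, it is attractive to evaluate a single gradient $\nabla f_{i_k}$ per iteration. The aggregated methods of [3, 13] do so at the price of storing $m$ gradients. Yun [16] replaced this table by the single vector

$$g^k=\frac{k}{k+1}g^{k-1}+\frac m{k+1}\nabla f_{i_k}(x^k),\qquad i_k=(k\bmod m)+1. \tag{2}$$

His main result [16, Theorem 3.1] gives a stationary cluster point for a bounded run, provided that $\sum\alpha_k=\infty$ and

$$\frac1{N+1}\sum_{j=0}^N(j+1)\delta_j\to0, \tag{3}$$

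where $\delta_j$ measures the displacement during the $j$th pass through the components. Condition (3) concerns the iterates themselves. It confines the first $k$ steps to a total length $o(\log k)$, and it is enforced by an adaptive rule. Section 5 of [16] asks whether ordinary diminishing or constant stepsizes can be used instead, and whether every cluster point is stationary.

We dispense with (3) for monotone stepsizes and a fixed scaling matrix $H\succeq\sigma I$. For bounded runs the answers are as follows, under the mild regularity conditions on $\{\alpha_k\}$ stated in Corollary 4.3.

1. A stationary cluster point is guaranteed if and only if
$$\sum_{k\ge1}\alpha_k=\infty\quad\text{and}\quad\sum_{k\ge1}\frac1{k^2\alpha_k}=\infty. \tag{4}$$
In particular, the stepsizes $k^{-p}$ with $0<p<1$, and all constant stepsizes, can fail on nonconvex problems.
2. Stationarity of every cluster point is guaranteed if and only if $\sum\alpha_k=\infty$ and $\sup k\alpha_k<\infty$.
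3. If $f$ is convex, then $\sum\alpha_k=\infty$ gives $F_\lambda(x^k)\to\min F_\lambda$ for diminishing stepsizes.
4. If the $f_i$ are convex, the same holds for each constant stepsize $\alpha\le1$ with $\alpha<4\sigma/(mL)$, where $L$ is the sum of the Lipschitz constants of the $\nabla f_i$. The constant 4 is optimal for every $m$. For $C^2$ components, every $\alpha\in(0,1]$ works.

The closest positive results are those of Ghadimi, Ruszczyński and Wang [6] and Ruszczyński [12] on constrained stochastic problems. They take the averaging weight proportional to the stepsize, which for (2) means $\alpha_k=c/(k+1)$. In that regime, [12] proves that all cluster points are stationary if the stationary values contain no interval, and it allows nonsmooth $f$. We need neither proportionality nor a hypothesis on stationary values. Our Lyapunov function is theirs with a time-dependent weight, of the kind used for unconstrained long-memory methods in [4, 5, 10]. Other incremental proximal methods with $O(n)$ storage are analyzed in [8, 11].

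For constant stepsizes we use a multiplier of Zames–Falb type [9, 17]. On the negative side, Anagnostides et al. [1] show that follow-the-regularized-leader can miss stationarity because the cumulative and current gradients of an inactive coordinate have opposite signs. The last step of our first counterexample uses the same mechanism. Reaching the exact boundary (4) also requires a construction in the spirit of Whitney [15]. Our second counterexample interpolates a prescribed orbit, as was done for cycles of the heavy ball method with fixed momentum in [7].

Throughout, $\|\cdot\|$ is the Euclidean norm. The letters $C$ and $c$ denote positive constants that are independent of the iteration indices and may change between occurrences. We write $a\asymp b$ if $cb\le a\le Cb$. An *epoch* is an index set $\{jm,\dots,jm+m-1\}$.

## 2. The method and basic estimates

**Algorithm 1** ([16], with fixed scaling). Take $H\succeq\sigma I$ with $\sigma>0$, $x^0\in\operatorname{dom}P$ and $g^{-1}=0$. For $k=0,1,\dots$:

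**Step 1:** Compute $g^k$ by (2).

**Step 2:** Compute $d^k=\arg\min_d\{\langle g^k,d\rangle+\frac12\langle d,Hd\rangle+\lambda P(x^k+d)\}$.

**Step 3:** Put $x^{k+1}=x^k+\alpha_kd^k$, where $\alpha_k\in(0,1]$.

**Assumption 1.** Each $\nabla f_i$ is $L_i$-Lipschitz on $\operatorname{dom}P$, and $F_*:=\inf F_\lambda>-\infty$. We put $L=\sum_iL_i$.

**Assumption 2.** $\sup_{i,k}\|\nabla f_i(x^k)\|<\infty$.

Assumption 2 holds for every bounded run. It holds for all runs when the losses are Lipschitz, as in logistic regression.

Let $\ell=\sum_i\ell_i$, where the $\ell_i\ge0$ satisfy

$$\Big|f_i(y)-f_i(x)-\tfrac12\langle\nabla f_i(x)+\nabla f_i(y),y-x\rangle\Big|\le\frac{\ell_i}4\|y-x\|^2\quad\forall x,y\in\operatorname{dom}P. \tag{5}$$

The left side equals $|\int_0^1(\frac12-t)\varphi''(t)\,dt|$ with $\varphi(t)=f_i(x+t(y-x))$. Hence one can always take $\ell_i=L_i$. One can take $\ell_i=L_i/2$ if $f_i$ is convex, and $\ell_i=0$ if $f_i$ is quadratic.

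**Assumption 3.** One of the following holds.

- **(D)** $\{\alpha_k\}$ is nonincreasing and $\sum\alpha_k/(k+1)<\infty$.
- **(C1)** $\alpha_k\equiv\alpha$ and $\alpha m\ell<2\sigma$.
- **(C2)** $\alpha_k\equiv\alpha$, $\{x^k\}$ is bounded, and each $f_i$ is $C^2$ on an open set containing the closure of $\operatorname{dom}P$.

The series in (D) converges whenever $\sum\alpha_k^q<\infty$ for some $q<\infty$.

In the proofs we take $\lambda=1$ and $H=I$, and we write $F$ for $F_\lambda$. This loses nothing: $\lambda$ can be absorbed into $P$, and the substitution $x\mapsto H^{1/2}x$ replaces $L_i,\ell_i$ by $L_i/\sigma,\ell_i/\sigma$. Put

$$y^k=x^k+d^k,\quad s^k=\alpha_kd^k,\quad h^k=m\nabla f_{i_k}(x^k),\quad e_k=\|\nabla f(x^k)-g^k\|.$$

Under Assumption 2 the sequences $\{h^k\}$ and $\{g^k\}$ are bounded, and

$$(k+1)g^k=\sum_{j\le k}h^j,\qquad\|g^k-g^{k-1}\|\le\frac C{k+1},\qquad p^k:=-g^k-d^k\in\partial P(y^k). \tag{6}$$

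For $x\in\operatorname{dom}P$, define

$$\Gamma(x,g;y)=\langle g,x-y\rangle+P(x)-P(y)-\tfrac12\|y-x\|^2,\qquad G(x,g)=\max_y\Gamma(x,g;y).$$

The maximizer is $y=x+d(x,g)$, where $d(x,g)=\operatorname{prox}_P(x-g)-x$. The map $d$ is Lipschitz, with constant 1 in $g$. With $p=-g-d(x,g)\in\partial P(y)$, we have

$$D(x,g):=G(x,g)-\tfrac12\|d(x,g)\|^2=P(x)-P(y)-\langle p,x-y\rangle\ge0.$$

We also use the Moreau envelope

$$M(x,g)=\min_y\{\langle g,y\rangle+P(y)+\tfrac12\|y-x\|^2\}=\langle g,x\rangle+P(x)-G(x,g).$$

It is convex in $x$, with gradient $-d(x,g)$.

**Lemma 2.1.** *Let $x\in\operatorname{dom}P$, $y=x+d(x,g)$ and $x^+=x+\alpha(y-x)$ with $\alpha\in(0,1]$. For every $\tilde g$,*

$$G(x,\tilde g)\le\Gamma(x,\tilde g;y)+\|g-\tilde g\|^2, \tag{7}$$

$$G(x^+,\tilde g)+\alpha D(x,\tilde g)\le G(x,\tilde g)+\|g-\tilde g\|^2. \tag{8}$$

*Proof.* Let $\tilde y,\tilde p$ correspond to $(x,\tilde g)$. Since $(p-\tilde p)+(y-\tilde y)=\tilde g-g$ and $\partial P$ is monotone, both $\|y-\tilde y\|^2$ and $\langle p-\tilde p,y-\tilde y\rangle$ are at most $\|g-\tilde g\|^2$. The inequality $\Gamma(x,g;\tilde y)\le\Gamma(x,g;y)$ gives $G(x,\tilde g)\le\Gamma(x,\tilde g;y)+\langle\tilde g-g,y-\tilde y\rangle$, which proves (7). By convexity of $P$ and of $M(\cdot,\tilde g)$,

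$$\begin{aligned}G(x^+,\tilde g)-G(x,\tilde g)&\le\alpha\big[P(y)-P(x)-\langle\tilde p,y-x\rangle\big]\\&=\alpha\big[P(y)-P(\tilde y)-\langle\tilde p,y-\tilde y\rangle-D(x,\tilde g)\big]\\&\le\alpha\big[\langle p-\tilde p,y-\tilde y\rangle-D(x,\tilde g)\big].\end{aligned}$$

This proves (8). ∎

We next remove the oscillation of $g^k$ within an epoch. Let $\underline k=m\lfloor k/m\rfloor$, $\tilde g^{-1}=0$, and

$$\tilde h^k=h^k-m\nabla f_{i_k}(x^{\underline k})+\nabla f(x^{\underline k}),\qquad\tilde g^k=\frac1{k+1}\sum_{j\le k}\tilde h^j,\qquad\eta_k=\sum_{j=\underline k}^k\|s^j\|.$$

The differences $h^k-\tilde h^k$ are bounded and sum to zero over each epoch. Together with Assumption 1, this gives

$$\|g^k-\tilde g^k\|\le\frac C{k+1},\qquad\|\tilde h^k-\nabla f(x^k)\|\le C\eta_k,\qquad\sum_{k\le N}\eta_k^2\le m^2\sum_{k\le N}\|s^k\|^2. \tag{9}$$

Set $G_k=G(x^k,\tilde g^{k-1})$, $D_k=D(x^k,\tilde g^k)$ and

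$$V_k=F(x^k)+k\alpha_kG_k\ \ge F(x^k).$$

**Lemma 2.2.** *Let Assumptions 1 and 2 hold, and let $\{\alpha_k\}$ be nonincreasing. Then*

$$V_{k+1}+\frac{\alpha_k}2\|d^k\|^2+(k+1)\alpha_k^2D_k\le V_k+C\eta_k^2+\frac{C\alpha_k}{k+1}. \tag{10}$$

*Moreover, there is $C_0>0$ such that*

$$e_k\le C_0\Big(\frac Kk+\sum_{j=K}^{k-1}\|s^j\|\Big)\qquad(1\le K\le k). \tag{11}$$

*Proof.* The function $\Gamma$ is affine in $g$, and $(k+1)\tilde g^k=k\tilde g^{k-1}+\tilde h^k$. Thus (7)–(9) give

$$(k+1)(G_{k+1}+\alpha_kD_k)\le kG_k+\Gamma(x^k,\tilde h^k;y^k)+\frac C{k+1}.$$

The descent lemma, convexity of $P$ and (9) give

$$F(x^{k+1})-F(x^k)\le-\alpha_k\Gamma(x^k,\tilde h^k;y^k)-\frac{\alpha_k}2\|d^k\|^2+C\eta_k^2.$$

Multiply the first inequality by $\alpha_k$, add the second, and use $\alpha_{k+1}\le\alpha_k$. This yields (10).

For (11), write $(k+1)(g^k-\nabla f(x^k))=\sum_{j\le k}(h^j-\nabla f(x^k))$. Each epoch contained in $[K,k]$ contributes a vector of norm at most $mL\sum_{j=K}^{k-1}\|s^j\|$. At most $K+2m$ terms remain, and they are uniformly bounded. ∎

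For a constant stepsize, the last term of (10) is not summable. The next proof avoids it by comparing only iterations that use the same component.

**Lemma 2.3.** *Let Assumptions 1 and 2 hold, together with (C1) or (C2). Then $\sum\|d^k\|^2<\infty$. If $F$ has bounded level sets, then $\{x^k\}$ is bounded.*

*Proof.* Put $\Sigma_N=1+\sum_{k=0}^N\|d^k\|^2$. For $k<0$, set $x^k=y^k=x^0$ and $d^k=0$.

*Step 1: the directions vary slowly.* For $k\ge1$ we have $y^k-y^{k-1}=d^k-(1-\alpha)d^{k-1}$ and $\langle p^k-p^{k-1},y^k-y^{k-1}\rangle\ge0$. By (6),

$$\Big(1-\frac\alpha2\Big)\|d^k-d^{k-1}\|^2+\frac\alpha2\big(\|d^k\|^2-\|d^{k-1}\|^2\big)\le\frac Ck\big(\|d^k\|+\|d^{k-1}\|\big). \tag{12}$$

Summation and the Cauchy–Schwarz inequality give

$$\|d^N\|^2+\sum_{k=0}^N\|d^k-d^{k-1}\|^2\le C\Sigma_N^{1/2}.$$

In particular, $\Sigma_{N+l}=\Sigma_N+O(\Sigma_N^{1/2})$ for each fixed $l$.

Write $v^k\approx w^k$ if $\sum_{k=0}^N\|v^k-w^k\|^2=O(\Sigma_N^{1/2})$. The following rules then hold for scalars $a,a'$.

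- If $v^k\approx ad^k$, then $v^{k+l}\approx ad^k$ and $\|v^{N+l}\|=O(\Sigma_N^{1/4})$ for each fixed integer $l$.
- If $v^k-\rho v^{k-m}\approx ad^k$ with $0\le\rho<1$, then $v^k\approx ad^k/(1-\rho)$.
- If $v^k\approx ad^k$ and $w^k\approx a'd^k$, then $\sum_{k=0}^N\langle v^k,w^k\rangle=aa'\Sigma_N+O(\Sigma_N^{3/4})$.

The first rule follows from the last display. For the second, apply the triangle inequality for the $\ell_2$-norm to $v^k-ad^k/(1-\rho)$. The third follows from Cauchy–Schwarz.

*Step 2: an auxiliary sequence.* Let

$$\kappa=1+\alpha(m-\tfrac12),\qquad\gamma=\frac{m\alpha}\kappa,\qquad\rho=1-\gamma=\frac{1-\alpha/2}\kappa.$$

Define $z^k=x^0$ for $k<m$ and $z^{k+m}=\rho z^k+\gamma y^k$. Put

$$u^k=y^k-z^k,\qquad\bar z^k=\frac1m\sum_{l=0}^{m-1}z^{k+l}\in\operatorname{dom}P.$$

Then $u^k-\rho u^{k-m}=y^k-y^{k-m}\approx m\alpha d^k$, so $u^k\approx\kappa d^k$.

For $k\ge m$, (6) gives $\sum_{l=0}^{m-1}h^{k-l}=(k+1)g^k-(k+1-m)g^{k-m}$. Taking inner products with $u^k$ and summing, we obtain

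$$T_h+T_p+T_d=0, \tag{13}$$

where

$$T_h=\sum_{k=m}^N\sum_{l=0}^{m-1}\langle h^{k-l},u^k\rangle,\qquad T_v=\sum_{k=m}^N\langle(k+1)v^k-(k+1-m)v^{k-m},u^k\rangle\quad(v=p,d).$$

We bound each term from below.

*Step 3: the term $T_p$.* Let $A_k=P(z^k)-P(y^k)+\langle p^k,u^k\rangle\ge0$. The subgradient inequality and convexity give

$$\langle p^{k-m},u^k\rangle\le P(y^k)-P(y^{k-m})+\rho\langle p^{k-m},u^{k-m}\rangle\le P(y^k)-P(z^k)+A_{k-m}.$$

The $k$th summand of $T_p$ is therefore at least

$$(k+1)A_k-(k+1-m)A_{k-m}+m\big(P(y^k)-P(z^k)\big).$$

Also $\gamma(P(y^k)-P(z^k))\ge P(z^{k+m})-P(z^k)$. Telescoping and Jensen's inequality yield

$$T_p\ge\frac{m^2}\gamma P(\bar z^{N+1})-C.$$

*Step 4: the term $T_d$.* Define $w^k=0$ for $k\le0$, $b^k=u^k-w^k$ and $w^{k+1}=w^k+\alpha b^k$. The sequences $w^k-\rho w^{k-m}$ and $x^k-x^{k-m}$ vanish for $k\le0$. Both solve the recursion $v^{k+1}=(1-\alpha)v^k+\alpha(y^k-y^{k-m})$, so they coincide. Hence

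$$b^k-\rho b^{k-m}=d^k-d^{k-m},\qquad b^k\approx0,\qquad w^k\approx\kappa d^k.$$

With $\Delta_k=(\|w^{k+1}\|^2-\|w^k\|^2)/(2\alpha)$, direct expansion gives

$$\langle b^k,u^k\rangle=\Delta_k+(1-\tfrac\alpha2)\|b^k\|^2,$$

$$\langle b^{k-m},u^k\rangle=\Delta_{k-m}+\Big\langle b^{k-m},\ b^k+\alpha\sum_{l=1}^{m-1}b^{k-l}+\frac\alpha2b^{k-m}\Big\rangle.$$

Bound each product $\langle b^{k-m},b^{k-l}\rangle$ by $\frac12(\|b^{k-m}\|^2+\|b^{k-l}\|^2)$. This gives

$$\langle b^k-\rho b^{k-m},u^k\rangle\ge\Delta_k-\rho\Delta_{k-m}+\sum_{l=0}^m\nu_l\|b^{k-l}\|^2,$$

with fixed coefficients satisfying $\sum_l\nu_l=1-\alpha/2-\rho\kappa=0$. Equivalently,

$$\langle b^k-\rho b^{k-m},u^k\rangle\ge K_{k+1}-K_k, \tag{14}$$

where

$$K_k=\frac{\|w^k\|^2-\rho\|w^{k-m}\|^2}{2\alpha}+\sum_{l=1}^m(\nu_0+\dots+\nu_{l-1})\|b^{k-l}\|^2.$$

We claim that $K_{N+1}\ge0$. Inequality (14) holds for the sequences $w,b$ generated by any input $u$, and $K_{N+1}$ depends only on the $u^k$ with $k\le N$. Replace $u^k$ by zero for $k>N$. The resulting $K_k$ is nonincreasing for $k\ge N+1$ and tends to zero, which proves the claim.

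Summation by parts and the rules of Step 1 now give

$$T_d\ge m\sum_{k=m}^N\langle d^k,u^k\rangle-\sum_{k=m}^NK_k=\Big(m\kappa-\frac{\gamma\kappa^2}{2\alpha}\Big)\Sigma_N+O(\Sigma_N^{3/4})=\frac{m^2}\gamma\cdot\frac\alpha2\Sigma_N+O(\Sigma_N^{3/4}).$$

*Step 5: the term $T_h$.* Since $\{h^k\}$ is bounded, each index shift below creates boundary terms of size $O(\Sigma_N^{1/4})$. From $\gamma u^k=z^{k+m}-z^k$ we get

$$T_h=\frac m\gamma\sum_{j=m}^N\langle h^j,\bar z^{j+m}-\bar z^j\rangle+O(\Sigma_N^{1/4}).$$

We have $z^j-x^j=d^j-u^j\approx\alpha(\frac12-m)d^j$ and $x^{j+l}-x^j\approx l\alpha d^j$. Therefore

$$r^j:=\bar z^j-\tfrac12(x^j+x^{j-m})\approx\alpha\Big(\frac12-m+\frac{m-1}2+\frac m2\Big)d^j=0.$$

The cyclic order gives $\|h^j-h^{j-m}\|\le C\|x^j-x^{j-m}\|$. Summation by parts thus shows that $\sum_j\langle h^j,r^{j+m}-r^j\rangle=O(\Sigma_N^{3/4})$. After one more index shift,

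$$T_h=\frac m\gamma\sum_{j=m}^N\frac12\langle h^j+h^{j+m},x^{j+m}-x^j\rangle+O(\Sigma_N^{3/4}).$$

Apply (5) to each summand. The values $f_{i_j}(x^{j+m})-f_{i_j}(x^j)$ telescope to

$$\sum_{l=1}^mf_{i_{N+l}}(x^{N+l})+O(1)=f(\bar z^{N+1})+O(\Sigma_N^{1/2}).$$

By Cauchy–Schwarz, $\sum_j\ell_{i_j}\|x^{j+m}-x^j\|^2\le m\alpha^2\ell\,\Sigma_{N+m}$. Inserting the three bounds into (13), we conclude that

$$F(\bar z^{N+1})+\frac\alpha4(2-\alpha m\ell)\Sigma_N\le C\Sigma_N^{3/4}. \tag{15}$$

Under (C1), this bounds both $\Sigma_N$ and $F(\bar z^{N+1})$. Then $\bar z^N-x^N$ is bounded as well, and both assertions follow.

*Step 6: the case (C2).* From $D(x^k,g^k)\ge0$ and convexity,

$$\alpha\|d^k\|^2\le P(x^k)-P(x^{k+1})-\langle g^k,x^{k+1}-x^k\rangle.$$

Since $\{x^k\}$ is bounded, summation by parts and (6) give $\Sigma_N=O(\log N)$. The sequence $\{d^k\}$ is bounded, so (12) gives $\|d^N\|^2\le\|d^k\|^2+C/\sqrt N$ for $N-\sqrt N\le k\le N$. Averaging over these $k$ shows that $d^N\to0$.

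The Hessians are uniformly continuous on the closed convex hull of the iterates. Hence, for all large $j$, (5) holds at the pairs $(x^j,x^{j+m})$ with arbitrarily small $\ell_i$. Only these pairs were used in Step 5, and finitely many exceptions change only $C$. So (15) holds with some $\ell<2/(\alpha m)$. ∎

## 3. Convergence analysis

The following is our main positive result.

**Theorem 3.1.** *Let Algorithm 1 be run under Assumptions 1–3, with $\sum\alpha_k=\infty$.*

(a) *We have $\sum\alpha_k\|d^k\|^2<\infty$. If $F_\lambda$ has bounded level sets, then $\{x^k\}$ is bounded.*

(b) *If $\sum1/(k^2\alpha_k)=\infty$, then $\liminf_k(\|d^k\|+\|\nabla f(x^k)-g^k\|)=0$. If moreover $\{x^k\}$ is bounded, it has a stationary cluster point.*

(c) *If $\sup k\alpha_k<\infty$, then $d^k\to0$, $\nabla f(x^k)-g^k\to0$, and every cluster point of $\{x^k\}$ is stationary.*

(d) *If $f$ is convex on $\operatorname{dom}P$ and $\{x^k\}$ is bounded, then $F_\lambda(x^k)\to F_*$ and every cluster point is a minimizer.*

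(e) *If $P\equiv0$, then $\liminf_k\|\nabla f(x^k)\|=0$.*

*Proof.* (a) Constant stepsizes are covered by Lemma 2.3. Under (D) we have $\alpha_k\to0$. By (9), the two error terms in (10), summed over $k\le N$, are then at most $C+\frac14\sum_{k\le N}\alpha_k\|d^k\|^2$. Thus

$$V_{N+1}+\frac14\sum_{k\le N}\alpha_k\|d^k\|^2\le C.$$

Since $V_k\ge F(x^k)\ge F_*$, (a) follows. The error terms in (10) are now summable, so $\{V_k\}$ converges under (D).

The hypotheses of (b) and (c) can hold only under (D). In that case $F(x^k)$ is bounded, so cluster points lie in $\operatorname{dom}P$ by lower semicontinuity. The residual $R(x)=\|d(x,\nabla f(x))\|$ is Lipschitz on $\operatorname{dom}P$ and vanishes exactly at the stationary points, that is, where $-\nabla f(x)\in\partial P(x)$. It satisfies $|R(x^k)-\|d^k\||\le e_k$.

(b) Suppose that $\|d^k\|+e_k\ge2\epsilon>0$ for all large $k$. Fix an integer $T\ge1$ with $C_02^{1-T}\le\epsilon/2$, and put

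$$a_j=2^j\alpha_{2^j},\qquad J_j=[2^j,2^{j+T}),\qquad E_j=\sum_{k\in J_j}\alpha_k\|d^k\|^2.$$

Then $a_{j+1}\le2a_j$, and $\sum E_j<\infty$ by (a).

Let $j$ be large. If $\sum_{k\in J_j}\|s^k\|\ge\epsilon/(2C_0)$, then Cauchy–Schwarz gives $2^Ta_jE_j\ge\epsilon^2/(2C_0)^2$. Otherwise, (11) with $K=2^j$ gives $e_k\le\epsilon$ on $[2^{j+T-1},2^{j+T})$. There $\|d^k\|\ge\epsilon$, so $E_j\ge\epsilon^2a_{j+T}/2$. Consequently

$$\sum_j\min\{1/a_j,\ a_{j+T}\}<\infty.$$

Choose $j_0$ so that this minimum is below $2^{-T}$ for all $j\ge j_0$.

Suppose that $a_j\le1$ for some $j\ge j_0$. By induction, $a_{j+lT}<2^{-T}$ for all $l\ge1$, and hence $a_i\le1$ for all $i\ge j+T$. The minimum is then eventually its second entry. So $\sum a_i<\infty$, and therefore $\sum\alpha_k<\infty$.

Suppose instead that $a_j>1$ for all $j\ge j_0$. Then $\sum1/a_j<\infty$, and so $\sum1/(k^2\alpha_k)\le\sum_j2/a_{j+1}<\infty$.

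Both cases contradict the hypotheses. This proves the first assertion. It implies $\liminf R(x^k)=0$, which gives the second.

(c) Fix $\theta\in(0,1)$ and let $K=\lceil\theta k\rceil$. The sums $\sum_{j=K}^{k-1}\alpha_j$ are bounded in $k$, so (a) and Cauchy–Schwarz give $\sum_{j=K}^{k-1}\|s^j\|\to0$. By (11), $\limsup e_k\le C_0\theta$. Hence $e_k\to0$, and (a) gives $\liminf R(x^k)=0$.

Suppose that $\limsup R(x^k)>2\epsilon>0$. Then there are infinitely many disjoint intervals $[k,k')$ on which $R(x^j)>\epsilon$, with $R(x^k)>2\epsilon$ and $R(x^{k'})\le\epsilon$. On all but finitely many of them,

$$\sum_{j=k}^{k'-1}\alpha_j\|d^j\|^2\ge\frac\epsilon2\sum_{j=k}^{k'-1}\|s^j\|\ge c\epsilon^2.$$

This contradicts (a). Thus $R(x^k)\to0$ and $d^k\to0$.

(d) The sequence $\{y^k\}$ is bounded. Suppose first that $\sup k\alpha_k<\infty$. By (c), the subgradients $\nabla f(y^k)+p^k\in\partial F(y^k)$ tend to zero, so $F(y^k)\to F_*$. Since $F(x^{k+1})\le(1-\alpha_k)F(x^k)+\alpha_kF(y^k)$ and $\sum\alpha_k=\infty$, we get $F(x^k)\to F_*$.

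Otherwise, let $N\to\infty$ along a sequence with $N\alpha_N\to\infty$. For a constant stepsize, take all integers $N$. Write $\operatorname{Av}(t_k)=\frac1{N+1}\sum_{k\le N}t_k$. We claim that

$$\operatorname{Av}\big((k+1)\alpha_k\|d^k\|^2\big),\quad\operatorname{Av}(\|d^k\|^2),\quad\operatorname{Av}\big((k+1)\alpha_kD_k\big),\quad\|d^N\|\quad\text{all tend to }0. \tag{16}$$

The first limit follows from (a) and Kronecker's lemma. By (a), (10) and $\alpha_k\ge\alpha_N$, the next two quantities are at most

$$\frac C{N\alpha_N}\Big(1+\sum_{k\le N}\frac{\alpha_k}{k+1}\Big)\to0.$$

For a constant stepsize, $d^N\to0$ by (a). Under (D), use $\frac12\|d(x^N,\tilde g^{N-1})\|^2\le G_N\le C/(N\alpha_N)$ and $g^N-\tilde g^{N-1}\to0$. This proves (16), without using convexity of $f$ or boundedness of $\{x^k\}$.

Fix $x\in\operatorname{dom}P$ and set $\mu_k=M(x^k,g^k)-\langle g^k,x\rangle-P(x)$. The minimum defining $M(x^k,g^k)$ is attained at $y^k$. Moreover, $(k+1)g^k=kg^{k-1}+h^k$, and convexity of $M$ gives $M(x^k,g^{k-1})\ge M(x^{k-1},g^{k-1})-\alpha_{k-1}\|d^{k-1}\|^2$. It follows that

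$$(k+1)\mu_k\ge k\mu_{k-1}-k\alpha_{k-1}\|d^{k-1}\|^2+\langle h^k,y^k-x\rangle+P(y^k)-P(x),$$

where the terms with the factor $k$ are absent for $k=0$. Also,

$$\mu_N\le M(x^N,g^N)-M(x,g^N)\le\langle d^N,x-x^N\rangle.$$

Summing and using (16), we obtain

$$\limsup\operatorname{Av}\big(\langle h^k,y^k-x\rangle+P(y^k)-P(x)\big)\le0. \tag{17}$$

The sum of $\langle h^k-\nabla f(y^k),y^k-x\rangle$ over an epoch would vanish if all its points $x^k,y^k$ coincided. By Lipschitz continuity, its absolute value is at most $C\sum\|d^k\|$, summed over that epoch. We may therefore replace $h^k$ by $\nabla f(y^k)$ in (17). Convexity of $f$ then gives $\limsup\operatorname{Av}(F(y^k))\le F(x)$. As $x$ is arbitrary, $\operatorname{Av}(F(y^k)-F_*)\to0$.

By convexity of $F$ and the inequality $\Gamma\le G$,

$$F(x^{k+1})\le\max\{F(x^k),F(y^k)\}\le F(y^k)+C\|d^k\|+G(x^k,\tilde g^k).$$

By (8) and (9), both $G(x^k,\tilde g^k)$ and $G_{k+1}$ are at most $D_k+\|d^k\|^2+C(k+1)^{-2}$. Hence

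$$V_{k+1}\le F(y^k)+C\|d^k\|+\big(1+(k+1)\alpha_k\big)\big(D_k+\|d^k\|^2+C(k+1)^{-2}\big).$$

For large $N$ we have $(k+1)\alpha_k\ge1$ on $[N/2,N]$, so (16) yields

$$\frac1N\sum_{N/2\le k\le N}(V_{k+1}-F_*)\to0. \tag{18}$$

Under (D), $\{V_k\}$ converges, and (18) identifies its limit as $F_*$. For a constant stepsize, fix $\theta\in(0,\frac12)$. By (18), some $k\in[(1-\theta)N,N]$ has $V_{k+1}=F_*+o(1)$. Then (10) gives $V_{N+1}\le F_*+C\theta+o(1)$, and again $V_k\to F_*$. Thus $F(x^k)\to F_*$, and cluster points are minimizers by lower semicontinuity.

(e) If $\sup k\alpha_k<\infty$, apply (c). Otherwise (16) holds. Since $g^k=-d^k$, summation by parts gives

$$\operatorname{Av}\langle h^k,\nabla f(x^k)\rangle\le C\|d^N\|+L\operatorname{Av}\big((k+1)\alpha_k\|d^k\|^2\big)\to0.$$

The epoch argument used after (17) replaces $h^k$ by $\nabla f(x^k)$. Hence $\operatorname{Av}(\|\nabla f(x^k)\|^2)\to0$. ∎

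Under (D), the proof uses only that each epoch visits each component once. The order may therefore change arbitrarily from one epoch to the next.

## 4. Sharpness of the stepsize conditions

In this section $H=I$ and $\lambda=1$, and the notation of each proof is local. We prescribe a run and then interpolate an objective by the following theorem of Wells [14]; see also [2, Section 1 and Theorem 3.4].

**Lemma 4.1.** *Let $E\subset\mathbb R^n$, $W:E\to\mathbb R$, $h:E\to\mathbb R^n$ and $\Lambda>0$. Suppose that, for all $x,y\in E$,*

$$W(y)\le W(x)+\tfrac12\langle h(x)+h(y),y-x\rangle+\frac\Lambda4\|y-x\|^2-\frac1{4\Lambda}\|h(y)-h(x)\|^2. \tag{19}$$

*Then $W$ extends to a function on $\mathbb R^n$ whose gradient is $\Lambda$-Lipschitz and equals $h$ on $E$. Condition (19) holds for some $\Lambda$ if, for all $x,y\in E$,*

$$\|h(y)-h(x)\|\le C\|y-x\|,\qquad|W(y)-W(x)-\langle h(x),y-x\rangle|\le C\|y-x\|^2. \tag{20}$$

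We first treat nonconvex problems, with stepsizes in $(0,1]$ such that

$$\{\alpha_k\}\text{ is nonincreasing},\qquad\inf_{k\ge1}\alpha_{2k}/\alpha_k>0. \tag{21}$$

Constant stepsizes are included.

**Theorem 4.2.** *Let $m\ge1$ and let (21) hold. In each case below there are a starting point and a problem satisfying Assumption 1, with $P$ the indicator function of a compact box in $\mathbb R^{22}$, for which the stated conclusion holds.*

(a) *If $\sum1/(k^2\alpha_k)<\infty$, no cluster point of $\{x^k\}$ is stationary.*

(b) *If $k\alpha_k\to\infty$, some cluster point of $\{x^k\}$ is not stationary.*

*Proof.* We construct a bounded unconstrained run that never stops oscillating, and then attach two constrained variables.

*Step 1: a clock.* The hypothesis of (a) implies $k\alpha_k\to\infty$, since $\sum_{j=k}^{2k}1/(j^2\alpha_j)\ge1/(4k\alpha_k)$. Let $\phi\in C^\infty(\mathbb R)$ be positive on $(-1,1)$ and zero elsewhere. For $\tau\ge0$, put

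$$\tau_k=\log_2(k+1),\qquad\beta(\tau)=\sum_{j\ge0}\frac{\phi(\tau-j)}{\alpha_{2^j}},\qquad\epsilon(\tau)=2^{-\tau}\beta(\tau).$$

By (21), $\beta(\tau_k)\asymp1/\alpha_k$ and $|\beta'|+|\beta''|\le C\beta$. Also $\epsilon(\tau)\to0$.

We choose a smooth increasing bijection $\theta$ of $[0,\infty)$ with three properties:

- (i) $0<\theta'\le\frac12$ and $|\theta''|+|\theta'''|\le C\theta'$.
- (ii) $\theta'=\frac12$ whenever $\theta\bmod10\notin[1,4]$.
- (iii) The numbers $\epsilon_j=\max\{\epsilon(\tau):j\le\theta(\tau)\le j+1\}$ are summable.

In case (a), take $\theta(\tau)=\tau/2$. Then $\epsilon_j\asymp1/(4^j\alpha_{4^j})$, which is summable.

In case (b), let $\theta'=\frac12$ except on intervals $J_j$ that begin when $\theta$ reaches $10j+1$. On $J_j$, set $\theta'=\frac12e^{-\psi}$. Here $\psi\ge0$ is smooth, is compactly supported in the interior of $J_j$, and satisfies $\psi\ge\operatorname{dist}(\cdot,\partial J_j)-1$ and $|\psi'|+|\psi''|\le C$. A mollified tent function has these properties. However long $J_j$ is, $\theta$ gains at most 2 on it. Choose $J_j$ so long that $\epsilon\le2^{-j}$ after it. Then (i)–(iii) hold.

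*Step 2: labels.* Identify the base-8 digits with the points of $\{0,1\}^3$. For $t\in[0,1)$ with digits $b_1,b_2,\dots$, put $\Psi(t)=\sum_l(2/5)^lb_l\in[0,1]^3$. If $t$ and $t'$ first differ at digit $l$, then $|t-t'|\le8^{1-l}$ and $\|\Psi(t)-\Psi(t')\|\ge\frac13(2/5)^l$. Since $4/25>1/8$,

$$|t-t'|\le72\|\Psi(t)-\Psi(t')\|^2.$$

Let $t_j=0$ for $j<0$ and $t_j=t_{j-1}+c_0(\epsilon_j+\dots+\epsilon_{j+3})$ for $j\ge0$. By (iii), we can choose $c_0>0$ so that all $t_j<1$. Put

$$Y_j=\big((-1)^{\lfloor j/5\rfloor},\Psi(t_j)\big)\in\mathbb R^4.$$

Split $\mathbb R^{20}$ into five blocks of size four, numbered $0,\dots,4$. For $j\ge0$, let $v_j$ equal $Y_j-Y_{j-5}$ in block $j\bmod5$ and zero elsewhere. Then $2\le\|v_j\|\le3$, and any five consecutive $v_j$ are mutually orthogonal.

*Step 3: the run.* Define

$$w_j(\tau)=\beta(\tau)\theta'(\tau)\phi(\theta(\tau)-j),\qquad Z_j=\sum_{k\ge0}\frac{\alpha_kw_j(\tau_k)}{k+1},\qquad S(\tau)=-\sum_{j\ge0}\frac{w_j(\tau)}{Z_j}v_j.$$

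Let $S^{-1}=0$, $S^k=S(\tau_k)$, $h^k=S^k-S^{k-1}$, and

$$X^0=(Y_{-5},\dots,Y_{-1}),\qquad X^{k+1}=X^k-\frac{\alpha_k}{k+1}S^k.$$

Write $\theta_k=\theta(\tau_k)$. By (i),

$$\frac{\alpha_k\beta(\tau_k)\theta'(\tau_k)}{k+1}\asymp\frac{\theta'(\tau_k)}{k+1}\asymp\theta_{k+1}-\theta_k\le\frac12.$$

Hence $Z_j\asymp1$, $\|S\|\asymp\beta\theta'$ and $\|S'\|+\|S''\|\le C\beta\theta'$. As a function of $t=2^\tau$, $S$ thus has first and second derivatives of size $O(\beta\theta'/t)$ and $O(\beta\theta'/t^2)$. Since $\epsilon$ is bounded, we obtain

$$\|X^{k+1}-X^k\|\asymp\theta_{k+1}-\theta_k,\quad\|h^k\|\le C\epsilon(\tau_k),\quad\|h^{k+1}-h^k\|\le C\|X^{k+1}-X^k\|. \tag{22}$$

The index $k=0$ is covered by enlarging $C$.

By construction, $X^k=X^0+\sum_l\pi_l^kv_l$, where $\pi_l^k\in[0,1]$ is nondecreasing in $k$. If $j=\lfloor\theta_k\rfloor$, then $\pi_l^k=1$ for $l<j$ and $\pi_l^k=0$ for $l>j+1$. Each block of $X^k$ is therefore a convex combination of two labels, and $\{X^k\}$ is bounded.

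*Step 4: interpolation.* Assign to $X^k$ the gradient $h^k$ and the value $W_k=\sum_{i<k}\langle h^i,X^{i+1}-X^i\rangle$. We verify (20) for $k<k'$, which implies it for the reversed pair. Let $j=\lfloor\theta_k\rfloor$ and $j'=\lfloor\theta_{k'}\rfloor$.

Suppose that $j'\le j+3$. Between $k$ and $k'$, only the coefficients of the orthogonal vectors $v_j,\dots,v_{j+4}$ change, and they increase. The length of the path is thus at most $\sqrt5\|X^{k'}-X^k\|$. By (22), $\|h^i-h^k\|\le C\|X^{k'}-X^k\|$ for $k\le i\le k'$, and (20) follows.

Suppose that $j'\ge j+4$. Choose a block whose number is not congruent modulo 5 to any of $j,j+1,j',j'+1$. It holds a label $Y_l$ at time $k$ and a label $Y_{l'}$ at time $k'$, with $l\le j-1$ and $l'\ge j'-3$. Hence

$$c_0\sum_{i=j}^{j'}\epsilon_i\le t_{l'}-t_l\le72\|X^{k'}-X^k\|^2. \tag{23}$$

By (22), each of $\|h^k\|$, $\|h^{k'}\|$ and $|W_{k'}-W_k|$ is at most $C\sum_{i=j}^{j'}\epsilon_i$. Since $\{X^k\}$ is bounded, (20) follows again.

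Both cases also show that the $X^k$ are distinct. Lemma 4.1 gives a function $W$ with Lipschitz gradient and $\nabla W(X^k)=h^k$.

*Step 5: the constraints.* Let $u(X)$ be the first coordinate of block 0. Then $u(X^k)=1$ if $\theta_k\bmod10\in[1,4]$, and $u(X^k)=-1$ if $\theta_k\bmod10\in[6,9]$. By (i) and (ii), the $\tau$-intervals of the first kind have length at least 6 and are separated by gaps of length 14. So $\{k:u(X^k)=1\}$ has positive lower density. In case (a), so does $\{k:u(X^k)=-1\}$.

By (23), $X^0$ is not a cluster point. Choose a smooth $\chi\ge0$ that equals 1 at $X^0$ and vanishes at all cluster points. Put

$$q_\pm(X)=K\big(\max\{\pm u(X),0\}^2+\chi(X)\big)-1,$$

except that in case (b) we take $q_-\equiv0$. For $K$ large enough, $\sum_{i\le k}q_\pm(X^i)\ge0$ for every $k\ge0$. Define

$$f(X,\xi_+,\xi_-)=W(X)+\xi_+q_+(X)+\xi_-q_-(X),\qquad f_i=f/m.$$

Let $P$ be the indicator function of $[-B,B]^{20}\times[0,1]^2$. Here $B$ is so large that $[-B,B]^{20}$ contains the bounded sequences $X^k$ and $X^k-S^k/(k+1)$. Assumption 1 holds.

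Start from $(X^0,0,0)$. By induction, the $X$-part of $g^k$ is $S^k/(k+1)$, its last two coordinates are nonnegative, and $x^k=(X^k,0,0)$.

Let $(\bar X,0,0)$ be a cluster point. If $u(\bar X)\le0$, then $\partial f/\partial\xi_+=-1$ there, so the point is not stationary. Such cluster points exist, which proves (b). In case (a), $u(\bar X)\ge0$ likewise gives $\partial f/\partial\xi_-=-1$, so no cluster point is stationary. ∎

**Corollary 4.3.** *Let $\{\alpha_k\}$ satisfy (D) and (21). Consider all bounded runs of Algorithm 1 on all problems satisfying Assumption 1.*

(a) *Every such run has a stationary cluster point if and only if (4) holds.*

(b) *Suppose also that $k\alpha_k$ has a limit in $[0,\infty]$. Then all cluster points of all such runs are stationary if and only if $\sum\alpha_k=\infty$ and this limit is finite.*

*Proof.* If $A=\sum\alpha_k<\infty$, minimize $f(x)=x$ on $[0,A+2]$ from $x^0=A+2$. The iterates converge to the nonstationary point 2. All other cases follow from Theorem 3.1(b),(c) and Theorem 4.2. ∎

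For example, let $\alpha_k=(\log k)^p/k$ for large $k$. If $-1\le p\le0$, every cluster point of a bounded run is stationary. If $0<p\le1$, at least one is, but others need not be. If $|p|>1$, there may be none.

We now show that the constant in (C1) cannot be increased. For convex components and $\ell=L/2$, that condition reads $\alpha mL<4\sigma$.

**Theorem 4.4.** *Let $m\ge1$, $\alpha\in(0,1]$ and $\alpha mL>4$. There is a strongly convex $f_1:\mathbb R^5\to\mathbb R$ with $L$-Lipschitz gradient such that, for $f_2=\dots=f_m=P=0$ and $\alpha_k\equiv\alpha$, Algorithm 1 has a bounded run with no stationary cluster point.*

*Proof.* Put $\eta=m\alpha$. For such a problem, the points $X_j=x^{jm}$ satisfy

$$X_{j+1}=X_j-c_j\sum_{l\le j}\nabla f_1(X_l),\qquad c_j=\eta\sum_{\nu=1}^m\frac1{jm+\nu}. \tag{24}$$

The other iterates lie on the segments $[X_j,X_{j+1}]$. The sequence $c_j$ decreases, and $1/c_j=j/\eta+\text{const}+O(1/j)$.

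Since $L>4/\eta$, we can choose $\mu>\Lambda>2/\eta$ and a quadratic irrational $\omega>1$ with $\omega^2\mu+\Lambda\le L$. Identify $\mathbb R^4$ with $\mathbb C^2$, and let $Q=\operatorname{diag}(\mu,\omega^2\mu)$.

*Step 1: the orbit.* Put

$$U_j=r_j(e^{\mathrm it_j},e^{\mathrm i\omega t_j}),\qquad t_j=2\sqrt{\eta\mu j},\qquad r_j=1+\frac1{\log(j+2)},\qquad\Delta_j=U_{j+1}-U_j.$$

Regarding $j$ as a real variable, we have $U''=-\frac\eta jQU-\frac1{2j}U'+o(j^{-3/2})$ and $U''''=O(j^{-2})$. Hence $\|\Delta_j\|\asymp j^{-1/2}$ and

$$\Delta_j-\Delta_{j-1}=-\frac\eta jQU_j-\frac{\Delta_j}{2j}+o(j^{-3/2}).$$

Let $B_{-1}=0$ and $B_j=-\Delta_j/c_j$. Then

$$E_j:=B_j-B_{j-1}-QU_j=-\frac{\Delta_j}{2\eta}+o(j^{-1/2}). \tag{25}$$

*Step 2: late pairs.* We claim that there is $J$ such that, for $J\le j<j'$,

$$\tfrac12|\langle E_j+E_{j'},U_{j'}-U_j\rangle|+\frac1{4\Lambda}\|E_{j'}-E_j\|^2\le\frac\Lambda4\|U_{j'}-U_j\|^2. \tag{26}$$

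If not, there are violating pairs with $j\to\infty$ along which $j'-j$ is either constant or tends to infinity.

If $j'-j=l$ is constant, then by (25) the two sides of (26), divided by $\|\Delta_j\|^2$, tend to $l/(2\eta)$ and $\Lambda l^2/4$. Since $\Lambda>2/\eta$, this is a contradiction.

If $j'-j\to\infty$, both $E_j$ and $E_{j'}$ are $O(j^{-1/2})$. It therefore suffices to show that $\sqrt j\,\|U_{j'}-U_j\|\to\infty$. Put $T=t_{j'}-t_j$, so that $\sqrt j\,T\to\infty$. A quadratic irrational satisfies $|a\omega-b|\ge c/a$ for all integers $a\ge1$ and $b$. It follows that

$$\|U_{j'}-U_j\|\ge\max\{|e^{\mathrm iT}-1|,|e^{\mathrm i\omega T}-1|\}\ge c\min\{T,1/T\}.$$

This is enough when $T\le j^{1/4}$. When $T>j^{1/4}$, we have $j'-j\ge cj^{3/4}$, and so

$$\|U_{j'}-U_j\|\ge r_j-r_{j'}\ge cj^{-1/4}/\log^2j.$$

This is also enough, and the claim follows.

*Step 3: early pairs.* A fifth coordinate will separate the first $J$ points from all the others. For $q\in[\mu,\omega^2\mu]$, let $Y_j$ solve (24) for the scalar function $qy^2/2$, with $Y_0=1$. Then $Y_j$ is a polynomial in $q$ of degree exactly $j$. We can therefore fix $q$ so that the $Y_j$ are distinct and nonzero.

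Put $b_j=q\sum_{l\le j}Y_l$ and $I_j=c_jb_j^2+qY_jY_{j+1}$. Direct calculation gives

$$I_j\ge q\Big(1-\frac{qc_j}4\Big)Y_j^2,\qquad I_j-I_{j-1}=-(c_{j-1}-c_j)b_jb_{j-1}\le(c_{j-1}-c_j)\frac{q^2Y_j^2}4.$$

For large $j$ we thus have $0\le I_j\le I_{j-1}+\frac q2(c_{j-1}-c_j)I_j$. As $\sum(c_{j-1}-c_j)<\infty$, the sequences $I_j$ and $Y_j$ are bounded. Theorem 3.1(d), with $\ell=0$, now gives $Y_j\to0$. Hence $\inf_{j'\ne j}|Y_{j'}-Y_j|>0$ for each $j<J$.

Let $X_j=(U_j,AY_j)$, and assign to $X_j$ the value 0 and the gradient $(E_j,0)$. Condition (19) holds for pairs with both indices at least $J$, by (26). For large $A$ it also holds for all other pairs, because the left side of (26) is uniformly bounded and independent of $A$. Let $\psi$ be the extension given by Lemma 4.1, and put

$$f_1(U,y)=\tfrac12\langle U,QU\rangle+\tfrac q2y^2+\psi(U,y).$$

This function is $(\mu-\Lambda)$-strongly convex, and its gradient is $L$-Lipschitz. Since $\nabla f_1(X_j)=(B_j-B_{j-1},qAY_j)$, the bounded sequence $\{X_j\}$ solves (24). Finally, $X_{j+1}-X_j\to0$ and

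$$\liminf\|\nabla f_1(X_j)\|\ge\liminf\|QU_j+E_j\|\ge\mu.$$

No cluster point of the run is therefore stationary. ∎

## 5. Conclusions and extensions

For a fixed scaling matrix, the running average (2) needs neither hypothesis (3) nor an adaptive rule. On nonconvex problems, the admissible regular diminishing stepsizes are exactly those satisfying (4), and nonsummable stepsizes of order $O(1/k)$ make every cluster point stationary. By Theorem 3.1(d),(e), the second series in (4) is unnecessary when $f$ is convex or $P\equiv0$. For convex components, the threshold for constant stepsizes is $4\sigma/(mL)$.

Our theorems do not cover the arbitrarily varying matrices $H^k$ or the nonmonotone stepsizes that [16] allows under (3). We also leave open the equality case $\alpha m\ell=2\sigma$. The objectives in Theorem 4.2 are only guaranteed to have Lipschitz gradients, and it remains to determine whether higher smoothness or semialgebraic structure permits larger stepsizes.
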